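# The Limit of Dynamic Scheduling: Parallel Coordinate Descent for Least Squares without a Spectral Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

How many workers can a scheduler keep usefully busy when features are strongly correlated? The guarantees for Shotgun and for Petuum's dependency-checking scheduler stop at about $d/\rho$ workers, where $d$ counts features and $\rho$ is a spectral radius that can be of order $d$. We show that for least squares this restriction can be removed.

Suppose the features have unit norm and the positive eigenvalues of their Gram matrix are at least $\mu\le1$. Workers take coordinate steps of a fixed size $1/\beta$, with $\beta$ a large constant times $\log(6d/\mu)$. Updates to a shared coordinate are added, as in Shotgun. For $P\ge\beta$ workers, we construct a state-dependent scheduler that converges in $\tilde O\big(d/(P\mu)+(d/\mu)^{1/3}\big)$ rounds and never increases the objective. The scheduler's own computation is not counted.

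For $d^{-2}\le\mu\le1/2$, we give an example on which every schedule needs $\Omega((d/\mu)^{1/3})$ rounds. In this range, the Petuum rate can therefore be guaranteed for up to $\tilde\Theta((d/\mu)^{2/3})$ workers, and no more. If the Gram matrix is nonsingular and $P\le\sqrt d$, our scheduler never gives two workers the same coordinate.

## 1 Introduction

The Petuum framework of Xing *et al.* [1] separates a model-parallel program into an update rule and a scheduler. The scheduler may read the current model, and it decides which parameters are updated together. For regression, Petuum selects weakly correlated features. Under a uniformity assumption on this selection, Theorem 2 of [1] gives a rate proportional to the number of workers $P$, as long as $P\lesssim d/\rho$. Here $\rho$ is the spectral radius of the Gram matrix after its large off-diagonal entries are deleted. The design raises a basic question: with the update rule held fixed, how far could the *best* scheduler extend this rate?

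Earlier analyses tie parallelism to weak dependence. Shotgun [2] samples uniformly and needs $P\lesssim d/\rho$ for the full Gram matrix. Feature clustering [3] and separable overapproximation [4, 5] refine the measure of dependence. Cheung, Cole and Tao [6] find the tight limit for asynchronous uniform sampling, which also depends on the off-diagonal entries. Residual-weighted sampling [7] uses the current state to favor coordinates with large residuals.

Other methods change the update itself, through momentum [8] or varying step sizes [9]. In particular, conjugate gradients needs only $\tilde O((d/\mu)^{1/3})$ iterations, by the trace argument of Spielman and Woo [10], which builds on [11]. It uses momentum and adaptive steps, and it updates all $d$ coordinates in every iteration.

We show that, on least squares, the choice of coordinates alone attains this round complexity. Our results are as follows.

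1. With a logarithmically damped step, one scheduler attains the Petuum rate, up to logarithms, on every design with up to $(d/\mu)^{2/3}$ workers (Theorem 1). It may repeat a coordinate within a round. On nonsingular designs, the number of repeats is at most of the order produced by Shotgun's own sampling, and there are none when $P\le\sqrt d$.
2. For $d^{-2}\le\mu\le1/2$, no scheduler can guarantee this rate for substantially more workers (Theorem 2). Without repeats, the rate itself cannot be improved (Theorem 3).
3. Dispatching strongly dependent coordinates together is necessary. On one design, batches that are safe at every state need $\tilde\Omega(d)$ rounds, whereas our scheduler needs $\tilde O(d^{1/3})$ (Theorem 4).

The construction draws on several known ideas. Its planner is a version of Moreau's catching-up scheme [12], and it follows a path related to forward stagewise regression [13]. Its rounding step adapts the self-balancing walk of Alweiss, Liu and Sawhney [14], which has also been used to order SGD examples [15]. Theorem 2 uses Nesterov's chain [16] with replicated coordinates.

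The main new step is a cube-root bound on the number of times the planner must pause for fresh gradients. The counting is similar in spirit to width reduction for maximum flow [17].

These results concern the power of scheduling, and we make no claim about running time. Our scheduler solves projection problems that may cost as much as the regression itself. The upper bound does not cover the Lasso penalty, and the constants are not optimized.

## 2 Preliminaries: On Schedules and Rounds

**Least-Squares Problem:** Let $F(w)=\frac12\|Xw-y\|^2$, where $X$ has unit columns $x_1,\dots,x_d$ and $d\ge2$. Let $\mu\in(0,1]$ be a lower bound on the positive eigenvalues of $G=X^\top X$. Fix a minimizer $w^\star$ and write $u=X(w-w^\star)$. The error and the gradient are
$$E(w)=F(w)-F(w^\star)=\tfrac12\|u\|^2,\qquad g=X^\top u .$$
We write $E_0=E(w_0)$ for the initial error. Since $u$ lies in the range of $X$,
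$$\|u\|^2\le \|g\|^2/\mu\le\kappa\|g\|_\infty^2,\qquad \kappa:=d/\mu. \tag{1}$$

**Rounds:** In each round, the scheduler assigns $n_j\ge0$ workers to coordinate $j$, with $\sum_j n_j\le P$. All workers read the same state, and each subtracts $g_j/\beta$ from its coordinate:
$$w_j\leftarrow w_j-\frac{n_j}{\beta}g_j,\qquad\text{so that}\qquad u\leftarrow u-\frac1\beta\sum_j n_j\langle x_j,u\rangle x_j. \tag{2}$$
The constant $\beta$ never changes. Each worker's step is that of [1, §5.2] with no regularizer, and every $\beta\ge1$ satisfies the smoothness hypothesis made there.

A round has $\sum_j\binom{n_j}{2}$ *duplicate pairs*. Petuum's dependency check produces none. Independent uniform sampling, as in Shotgun, produces $P(P-1)/(2d)$ in expectation.

**The Petuum Rate:** When $P\lesssim d/\rho$, the descent inequality in the proof of [1, Theorem 2] gives an expected decrease of order $P\|g\|^2/(\beta d)$ per round. By (1), expected error $\varepsilon$ is then reached in
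$$O\Big(\frac{\beta d}{P\mu}\log\frac{E_0}{\varepsilon}\Big) \tag{3}$$
rounds. We ask for which $P$ some scheduler achieves (3), up to logarithms, on every design.

## 3 A Scheduler for Dependent Features

### 3.1 Scheduler Design

The scheduler works in phases, each of which reduces $\|g\|_\infty$ to at most $5/8$ of its value. If $g=0$, the problem is solved. Otherwise, since (2) is linear in $u$, we rescale so that the phase starts at $u_0$ with $\|X^\top u_0\|_\infty=1$. We call the vectors $\pm x_j$ *atoms*, and set
$$K=\{p:\langle a,p\rangle\le1\text{ for every atom }a\}.$$
An atom is *tight* at $p$ if $\langle a,p\rangle=1$. A phase has three components: a planner, a splitter and a rounder.

**Planner:** A worker can move a coordinate only against its current gradient. The planner therefore uses only atoms whose gradient is already large. It maintains a scale $s_k\in[1,2]$, a point $p_k\in K$, and a planned state $\bar u_k=p_k/s_k$. Initially $s_0=1$ and $p_0=u_0$.

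At step $k$, call an atom *near* if $\langle a,p_{k-1}\rangle\ge\frac12$, and *far* otherwise. Let $K_k\supseteq K$ be the polyhedron defined by the near atoms alone, and put
$$p(h)=\operatorname{Proj}_{K_k}(p_{k-1}+h\bar u_{k-1}).$$
Let $h_k$ be the first $h\in(0,2-s_{k-1}]$ at which a far atom is tight at $p(h)$. If there is none, let $h_k=2-s_{k-1}$. Set $p_k=p(h_k)$ and $s_k=s_{k-1}+h_k$, and stop when $s_k=2$.

Appendix A shows that $\bar u_{k-1}-\bar u_k$ is a nonnegative combination of near atoms that are tight at $p_k$. We write this combination as $X\alpha_k$.

**Splitter:** Step $k$ is cut into
$$r_k=\Big\lceil \frac{18\beta\|\alpha_k\|_1}{P}+\frac{9\beta\sqrt d\,\|\alpha_k\|_2}{P}\Big\rceil \tag{4}$$
equal pieces, with the second term omitted when $G$ is singular. Each piece becomes one round. Denote the pieces, in order, by $\alpha^{(1)},\dots,\alpha^{(T)}$. The planned states between rounds are $v_0=u_0$ and $v_t=v_{t-1}-X\alpha^{(t)}$.

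**Rounder:** The plan is fractional, and must be converted into whole updates. List the pairs $(t,j)$ with $\alpha^{(t)}_j\ne0$ in order of $t$. For the $i$-th pair, put
$$a_i=\operatorname{sign}(\alpha^{(t)}_j)\,x_j,\qquad b_i=|\alpha^{(t)}_j|,\qquad \gamma_i=\min(b_i,1).$$
Let $u_{t-1}$ be the state produced by the rounds already chosen. One update in round $t$ then moves the state by $-q_ia_i$, where $q_i=\langle a_i,u_{t-1}\rangle/\beta$.

The rounder tracks its accumulated error $M_i$, starting from $M_0=0$. It requests the corrected displacement
$$\lambda_i=b_i+\gamma_i\langle a_i,M_{i-1}\rangle .$$
It rounds $\lambda_i/q_i$ at random, without bias, to an adjacent integer $\hat n_i$. It assigns $\hat n_i$ workers to coordinate $j$ in round $t$, and sets
$$M_i=M_{i-1}+(b_i-\hat n_iq_i)a_i. \tag{5}$$
At the end of round $t$, the accumulated error equals $u_t-v_t$.

An attempt *fails* if some $\|X^\top M_i\|_\infty$ exceeds $1/8$, or if some round uses more than $P$ workers. Attempts are simulated inside the scheduler, so a failed one is simply redrawn.

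### 3.2 Programming Interface

In the interface of [1], the program is as follows.

```
schedule() {
  if queue is empty:
    pieces = split(plan(current state))
    repeat queue = round(pieces) until the attempt succeeds
  return queue.pop()        // at most P coordinates
}
push(j) { PS.inc(w[j], -g_j/beta) }  // g read at start of round
pull()  { }
```

The scheduler does not need $w^\star$. The residual $Xw-y$ differs from $u$ by a vector orthogonal to every atom, and using it in place of $u$ gives the same assignments.

## 4 Principles and Theory

We state the guarantee first, and then the examples that limit it. All proofs are in the appendices.

### 4.1 Convergence without a spectral condition

**Theorem 1. Convergence on every design:** *Suppose $800\ln(6d/\mu)\le\beta\le P$. For every starting point and every $0<\varepsilon<E_0$, the scheduler of §3 reaches error at most $\varepsilon$ within*
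$$\Big(\frac{27\beta d}{P\mu}+3\Big(\frac d\mu\Big)^{1/3}\Big)\Big\lceil\log_2\frac{dE_0}{\mu\varepsilon}\Big\rceil$$
*rounds, and no round increases $F$. If $G$ is nonsingular, every round has at most $P^2/d$ duplicate pairs, and has none when $P\le\sqrt d$.*

For $P\le(d/\mu)^{2/3}$, this is the rate (3) up to a logarithm. It holds even when every pair of features is strongly correlated. With more workers, the bound approaches the $\tilde O((d/\mu)^{1/3})$ guarantee for conjugate gradients.

### 4.2 The limit of scheduling

**Theorem 2. Lower bound for all schedules:** *Let $d^{-2}\le\mu\le\frac12$, and suppose $T=\lfloor (d/\mu)^{1/3}/16\rfloor\ge1$. There are a problem with $G\succeq\mu I$ and a starting point such that, for every $\beta>0$, every $P$ and every schedule,*
$$E(w_t)\ge E_0/8>0\qquad\text{for all }t\le T.$$

Suppose a scheduler guarantees to divide the error by 16 within $\Lambda d/(P\mu)$ rounds on all such problems. Theorem 2 forces $P<16\Lambda(d/\mu)^{2/3}$. Taking $\Lambda$ polylogarithmic shows that the range of $P$ in Theorem 1 is optimal up to logarithms.

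**Theorem 3. Lower bound without duplicates:** *Let $d$ be even, $0<\mu\le\frac12$ and $\beta\ge1$. There are a problem with $G\succeq\mu I$ and a starting point from which every duplicate-free schedule needs at least $\frac{\beta d}{8P\mu}\ln\frac{E_0}{\varepsilon}$ rounds to reach error $\varepsilon<E_0$.*

Thus, for nonsingular designs and $P\le\sqrt d$, Theorem 1 is optimal up to logarithms among duplicate-free schedulers. We do not know whether duplicates can be avoided for substantially larger $P$.

### 4.3 The cost of avoiding dependencies

Dependency checking aims to select batches that are safe whatever the current state. Call a round *stable* if its assignment $(n_j)$ does not increase $F$ from any point.

**Theorem 4. Stable rounds are slow:** *Let $d$ be even and $G=\frac12(I+\mathbf 1\mathbf 1^\top)$. There is a starting point from which every schedule of stable rounds needs at least $d/(8\beta)$ rounds to halve the error, for any $P$.*

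On this design, take $\beta=800\ln(12d)$ and $d$ large. Theorem 1 halves the error in $O(d^{1/3}\log d)$ rounds given enough workers, and in $O(\sqrt d\log^2d)$ rounds without duplicates. Some of its batches must therefore be unstable. They succeed because their interference cancels at the particular state where they are applied.

## A Proof of Theorem 1

We analyze one phase, normalized so that $\|X^\top u_0\|_\infty=1$. Put $N=\|u_0\|^2$. By (1), $N\le\kappa$.

**Lemma 1.** *The planner stops after $m\le1+(4N)^{1/3}$ steps, with $\|X^\top\bar u_m\|_\infty\le\frac12$. Moreover:*

*(a) If $\alpha_{k,j}\ne0$, then $\operatorname{sign}(\alpha_{k,j})\langle x_j,v\rangle\in[\frac14,1]$ for every $v$ on the segment $[\bar u_{k-1},\bar u_k]$.*

*(b) $\sum_k\|\alpha_k\|_1\le N$ and $\sum_k\|X\alpha_k\|\le\sqrt N$.*

**Proof:** The map $p(h)$ is continuous, $p(0)=p_{k-1}$, and every far atom starts below $\frac12$. Hence $h_k>0$ and $p_k\in K$. Define
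$$z_k=\frac{p_k-p_{k-1}}{h_k},\qquad \nu_k=\bar u_{k-1}-z_k .$$
Then $h_k\nu_k=(p_{k-1}+h_k\bar u_{k-1})-p_k$ is the residual of the projection. By the optimality conditions for projection onto a polyhedron, $\nu_k$ is a nonnegative combination of near atoms tight at $p_k$. Consequently $\langle\nu_k,p-p_k\rangle\le0$ for every $p\in K$. Taking $p=p_{k-1}$, and $p=p_{k+1}$ when step $k+1$ exists, gives
$$\langle\nu_k,z_k\rangle\ge0,\qquad\langle\nu_k,z_{k+1}\rangle\le0. \tag{6}$$
The first inequality implies
$$\|\nu_k\|^2+\|z_k\|^2\le\|\bar u_{k-1}\|^2. \tag{7}$$
From $s_k\bar u_k=s_{k-1}\bar u_{k-1}+h_kz_k$ we also get
$$\bar u_{k-1}-\bar u_k=\frac{h_k}{s_k}\nu_k,\qquad \bar u_k-z_k=\frac{s_{k-1}}{s_k}\nu_k. \tag{8}$$
The first identity supplies the combination $X\alpha_k$ used in §3. The atoms $x_j$ and $-x_j$ cannot both be tight, so the coefficients of this combination sum to $\|\alpha_k\|_1$.

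*Part (a).* An atom $a$ used at step $k$ is near at $p_{k-1}$ and tight at $p_k$. Therefore
$$\langle a,\bar u_{k-1}\rangle\in\Big[\frac1{2s_{k-1}},\frac1{s_{k-1}}\Big],\qquad \langle a,\bar u_k\rangle=\frac1{s_k}.$$
Both values lie in $[\frac14,1]$, and the claim follows by linearity.

*Part (b).* Tightness gives
$$\tfrac12\|\alpha_k\|_1\le\frac{\|\alpha_k\|_1}{s_k}=\langle\bar u_{k-1}-\bar u_k,\bar u_k\rangle\le\tfrac12\big(\|\bar u_{k-1}\|^2-\|\bar u_k\|^2\big).$$
So $\|\bar u_k\|$ is nonincreasing, and the first bound follows by telescoping. By (7) and (8), $\|X\alpha_k\|\le h_k\sqrt N$. Since $\sum_kh_k\le1$, the second bound follows.

*Number of steps.* Suppose step $k$ is not the last. By (8),
$$z_k-z_{k+1}=\nu_{k+1}-\frac{s_{k-1}}{s_k}\nu_k .$$
By (6), $\langle z_k-z_{k+1},z_{k+1}\rangle\ge0$, and hence
$$\|z_k-z_{k+1}\|^2\le\|z_k\|^2-\|z_{k+1}\|^2. \tag{9}$$
This is the analogue of the decreasing speed of proximal point iterations [18].

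Step $k$ ended because a far atom $a$ became tight, so $\langle a,z_k\rangle>1/(2h_k)$. Since $p_{k+1}\in K$, we also have $\langle a,z_{k+1}\rangle\le0$. As $\|a\|=1$, it follows that
$$\|z_k-z_{k+1}\|\ge\frac1{2h_k}.$$

If none of the first $c$ steps is the last, then (9) and (7) give $\sum_{k\le c}h_k^{-2}\le4\|z_1\|^2\le4N$. By Hölder's inequality,
$$c\le\Big(\sum_{k\le c}h_k\Big)^{2/3}\Big(\sum_{k\le c}h_k^{-2}\Big)^{1/3}\le(4N)^{1/3}.$$
The planner therefore stops at some $m\le1+(4N)^{1/3}$. Finally, $\bar u_m=p_m/2$ with $p_m\in K$, so $\|X^\top\bar u_m\|_\infty\le\frac12$. $\square$

For the rounder we use Freedman's inequality [19]. Suppose martingale differences satisfy $|\xi_i|\le B$, and their conditional variances sum to at most $V$ almost surely. Then, for $\delta>0$,
$$\Pr\Big[\sum_i\xi_i\ge\delta\Big]\le\exp\Big(-\frac{\delta^2}{2V+2B\delta/3}\Big). \tag{10}$$

**Lemma 2.** *If $P\ge\beta\ge262\ln(6d^2T)$, an attempt succeeds with probability at least $\frac12$. A successful attempt has $0\le\hat n_i\le\lceil9\beta b_i\rceil$ for every $i$, and none of its rounds increases $F$.*

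**Proof:** Call entry $i$ *live* if $\|X^\top M_{i'}\|_\infty\le\frac18$ for all $i'<i$. For a live entry in round $t$, Lemma 1(a) gives $\langle a_i,v_{t-1}\rangle\in[\frac14,1]$. Also, $u_{t-1}-v_{t-1}$ is one of the earlier $M_{i'}$. Hence
$$\frac1{8\beta}\le q_i\le\frac9{8\beta},\qquad \frac78b_i\le\lambda_i\le\frac98b_i,\qquad 0<\frac{\lambda_i}{q_i}\le9\beta b_i. \tag{11}$$
So the rounding is well defined, and $\hat n_i$ obeys the stated bound.

Put $\zeta_i=\lambda_i-\hat n_iq_i$. Then (5) becomes
$$M_i=(I-\gamma_ia_ia_i^\top)M_{i-1}+\zeta_ia_i. \tag{12}$$
For the analysis, we let the process continue past overfull rounds. At entries that are not live, we set $\hat n_i=\zeta_i=0$ and define $M_i$ by (12).

The $\zeta_i$ are martingale differences with $|\zeta_i|\le9/(8\beta)$. Unbiased rounding of a number $x\ge0$ has variance at most $\min(x,\frac14)$. By (11), the conditional variance of $\zeta_i$ at a live entry is therefore at most
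$$\min(q_i\lambda_i,\;q_i^2/4)\le2\gamma_i/\beta .$$

*Tracking error.* The update sizes $q_i$ depend on the past, but the matrices in (12) are fixed by the plan. This lets us use the contraction behind [14].

Fix an entry $r$ and a column $x_j$. Define the deterministic vectors $\phi_r=x_j$ and $\phi_{i-1}=(I-\gamma_ia_ia_i^\top)\phi_i$, and let $c_i=\langle a_i,\phi_i\rangle$. Unrolling (12) gives
$$\langle x_j,M_r\rangle=\sum_{i\le r}c_i\zeta_i .$$
Since $0\le\gamma_i\le1$,
$$\|\phi_{i-1}\|^2=\|\phi_i\|^2-\gamma_i(2-\gamma_i)c_i^2\le\|\phi_i\|^2-\gamma_ic_i^2 .$$
Thus $|c_i|\le1$ and $\sum_i\gamma_ic_i^2\le1$. Applying (10) to both signs, with $V=2/\beta$, $B=9/(8\beta)$ and $\delta=\frac18$, gives
$$\Pr\big[|\langle x_j,M_r\rangle|>\tfrac18\big]\le2e^{-\beta/262}.$$
There are at most $d^2T$ pairs $(r,j)$.

*Worker budget.* By (4) and (11), the numbers $\lambda_i/q_i$ over the live entries of round $t$ sum to at most $9\beta\|\alpha^{(t)}\|_1\le P/2$. Consider the differences $\hat n_i-\lambda_i/q_i$, taken to be zero at other entries. They are martingale differences bounded by 1, with total conditional variance at most $P/2$. By (10) with $\delta=P/2$, the round is overfull with probability at most $e^{-3P/16}\le e^{-\beta/262}$.

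The total failure probability is therefore at most $3d^2Te^{-\beta/262}\le\frac12$.

*Descent.* In a successful attempt, every atom used in round $t$ has inner product at least $\frac14-\frac18$ with both $u_{t-1}$ and $u_t$. Summing over the entries of that round,
$$\|u_{t-1}\|^2-\|u_t\|^2=\sum_i\hat n_iq_i\langle a_i,u_{t-1}+u_t\rangle\ge0.\qquad\square$$

**Proof of Theorem 1.** If $G$ is nonsingular, Lemma 1(b) gives
$$\sum_k\|\alpha_k\|_2\le\sqrt{N/\mu}\le\sqrt d/\mu .$$
In both the singular and the nonsingular case, (4) and Lemma 1 now yield
$$T\le1+(4\kappa)^{1/3}+\frac{18\beta\kappa}P+\frac{9\beta\kappa}P\le3\kappa^{1/3}+\frac{27\beta\kappa}{P}\le30\kappa .$$
Since $d\le\kappa$, we have $6d^2T\le(6\kappa)^3$. The hypothesis $\beta\ge800\ln(6\kappa)$ therefore allows us to apply Lemma 2. The scheduler finds a successful attempt after at most two draws in expectation.

At the end of the phase, $\|X^\top u_T\|_\infty\le\frac12+\frac18=\frac58$. In the original scale, the first phase starts with $\|g\|_\infty^2\le2E_0$. By (1), the error after $J$ phases is at most
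$$\kappa E_0(25/64)^J\le\kappa E_02^{-J}.$$
Taking $J=\lceil\log_2(\kappa E_0/\varepsilon)\rceil$ proves the round bound.

It remains to count duplicates when $G$ is nonsingular. In round $t$, put $\theta_j=9\beta|\alpha^{(t)}_j|$. Then $n_j\le\lceil\theta_j\rceil$ by Lemma 2, and $\sum_j\theta_j^2\le P^2/d$ by (4). If $\theta_j\le1$, coordinate $j$ contributes no duplicate pair. Otherwise it contributes at most $(\theta_j+1)\theta_j/2\le\theta_j^2$. The total is at most $P^2/d$, and when $P\le\sqrt d$ every $\theta_j$ is at most 1. $\square$

**Remark:** If duplicates are unrestricted, we can omit the second term of (4). With the same hypothesis on $\beta$, the round bound then holds with $d/\mu$ replaced by the smallest $\kappa^\star$ such that $\|u\|^2\le\kappa^\star\|X^\top u\|_\infty^2$ on the range of $X$. Serial greedy coordinate descent has the guarantee $\kappa^\star\ln(E_0/\varepsilon)$ (cf. [20]). The scheduler therefore also parallelizes this guarantee for prioritized updates, up to logarithms, on as many as $(\kappa^\star)^{2/3}$ workers.

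## B Proof of Theorem 2

We arrange the features in a chain of groups, so that each round reaches only one new group.

Let $L=8T$ and $k=\lceil4\mu L^2\rceil$. Since $\mu\ge d^{-2}$, we have $L\le\frac12(d/\mu)^{1/3}\le d/2$. Hence $Lk\le4\mu L^3+L\le d$.

Take mutually orthonormal vectors $e_1,\dots,e_{L+1}$ and $e'_{b,i}$, for $1\le b\le L$ and $1\le i\le k$. With $c=\sqrt{(1-\mu)/2}\ge\frac12$, define
$$x_{b,i}=c(e_b-e_{b+1})+\sqrt\mu\,e'_{b,i},\qquad y=e_1 .$$
Complete the design with $d-Lk$ orthonormal columns in new dimensions. Their coefficients start at zero and remain there, so we omit them. All columns have unit norm, and $G\succeq\mu I$.

Put $S_b=c\sum_iw_{b,i}$, with $S_0=1$ and $S_{L+1}=0$. Then
$$F(w)=\frac12\sum_{b=1}^{L+1}(S_b-S_{b-1})^2+\frac\mu2\|w\|^2,\qquad g_{b,i}=c(2S_b-S_{b-1}-S_{b+1})+\mu w_{b,i}.$$

For $1\le\ell\le L$, let $W_\ell$ be the set of vectors that vanish on all groups $b\ge\ell$. We need three facts.

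1. On $W_\ell$, the gradient vanishes on all groups $b\ge\ell+1$. So for $\ell<L$, any round maps $W_\ell$ into $W_{\ell+1}$.
2. On $W_\ell$, the first $\ell$ differences $S_b-S_{b-1}$ sum to $-1$. By Cauchy–Schwarz, $F\ge1/(2\ell)$.
3. The point $w^{[\ell]}\in W_\ell$ with entries $w^{[\ell]}_{b,i}=(1-b/\ell)_+/(ck)$ satisfies
$$F(w^{[\ell]})\le\frac1{2\ell}+\frac{\mu\ell}{2c^2k}\le\frac1{2\ell}+\frac{\ell}{2L^2}\le\frac1\ell .$$

Start at $w_0=w^{[T]}$, so that $E_0\le F(w_0)\le1/T$. For $t\le T$, every schedule has $w_t\in W_{2T}$. Therefore
$$E(w_t)\ge F(w_t)-F(w^{[L]})\ge\frac1{4T}-\frac1{8T}=\frac1{8T}\ge\frac{E_0}8 .$$
The case $t=0$ shows that $E_0>0$. $\square$

## C Proof of Theorem 3

Let $G$ consist of $d/2$ diagonal blocks
$$\begin{pmatrix}1&-(1-\mu)\\-(1-\mu)&1\end{pmatrix},$$
whose eigenvalues are $\mu$ and $2-\mu$. Take $y=0$ and $w_0=\mathbf 1$, so that each block starts with error $\mu$.

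Within a block, an update replaces $w_1$ by $(1-1/\beta)w_1+(1-\mu)w_2/\beta$, and acts symmetrically on $w_2$. A duplicate-free round that touches the block therefore leaves $\min(w_1,w_2)$ at least $1-\mu/\beta$ times its previous value. After $r$ such rounds, the block's error is at least $\mu(1-\mu/\beta)^{2r}$.

After $t$ rounds in total, the average of $r$ over the blocks is at most $2Pt/d$. Jensen's inequality and $\mu/\beta\le\frac12$ give
$$E(w_t)\ge E_0(1-\mu/\beta)^{4Pt/d}\ge E_0\exp\Big(-\frac{8P\mu t}{\beta d}\Big).\qquad\square$$

## D Proof of Theorem 4

By (2), a round is stable exactly when $\|\sum_jn_jx_jx_j^\top\|\le2\beta$. This norm equals that of the Gram matrix of the batch, with columns listed according to multiplicity. Every entry of that matrix is at least $\frac12$, so its norm is at least $\frac12\sum_jn_j$. A stable round therefore contains at most $4\beta$ updates.

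Take $y=0$, and let $w_0$ have $d/2$ entries equal to $1$ and $d/2$ equal to $-1$. Then
$$E(w)=\tfrac14\|w\|^2+\tfrac14(\mathbf 1^\top w)^2,\qquad E_0=d/4 .$$
Each coordinate that has not been updated contributes $\frac14$ to the first term. Halving the error thus requires updating at least $d/2$ coordinates, which takes at least $d/(8\beta)$ stable rounds. $\square$
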